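\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}\ }

\title{A Short Proof of Global Convergence of\\
Gradient-Based Meta-Learning with Deep Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Wang, Sun and Li says that gradient-based meta-learning (GBML)
drives the training loss of a wide enough deep neural net to zero at a linear
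rate. Its proof rests on a Lipschitz bound for the Jacobian of the adapted net,
obtained from Hessian asymptotics and perturbation theory for matrix
exponentials. We ask: \emph{Can the theorem be proved without this bound?} We
show that it can. The inner loop is unrolled exactly, two geometric series
control the result, and one descent lemma serves both loops. The proof is
self-contained, gives all three conclusions of the theorem with their original
rates, and works for any number of adaptation steps.
\end{abstract}

\section{Introduction}

Gradient-based meta-learning (GBML), whose prototype is MAML \citep{finn2017},
trains the initial parameters of a model so that a few gradient steps adapt it
to a new task. An inner loop performs the adaptation, and an outer loop runs
gradient descent through the inner one. \citet{wsl} showed that for
over-parameterized deep neural nets (DNNs) the outer loop reaches zero loss at a
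linear rate. This is their Theorem~1. The full version in their Appendix~C adds
that the parameters and the tangent kernel move by only $O(l^{-1/2})$ at width
$l$.

\head{Motivations.}
In supervised learning, results of this kind follow from a short induction once
the Jacobian of the model is known to be Lipschitz \citep{lee2019}. The proof of
\citet{wsl} and its later version \citep{wwsl} therefore aim at a Lipschitz
bound for the Jacobian of the \emph{adapted} model. That Jacobian already
contains Hessians of the net, and most of the proof is spent on them. We look
for an argument that never has to estimate how those Hessians vary.

\head{Technical Challenges.}
There are three. (1) The activation $\phi$ is only assumed to have a bounded
Lipschitz derivative, so the Jacobian of the adapted model, which involves
$\phi''$, need not be continuous. (2) The theorem allows an inner learning rate
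$\lambda$ of order $1/l$ and order $1/\lambda$ inner steps, so errors must not
accumulate along the inner loop. (3) The kernel bound has no logarithmic factor,
whereas the usual bound on the Hessian of a wide net has one \citep{liu2020}.

\head{Main Contributions.}
\begin{itemize}
\item \textbf{Exact Unrolling of the Inner Loop.} If $p$ and $q$ are the support
and query residuals before adaptation, then the query residual after adaptation
is exactly $q-Ap$, for a matrix $A$ of fixed size built from the tangent kernel
of the net. Since $A$ is almost constant, adaptation acts almost as a fixed
affine map of the outputs. This is the only part of the proof that concerns
meta-learning (Appendix~\ref{app:main}).
\item \textbf{A Self-Contained Proof at Full Strength.} We prove the two facts
about wide nets that we need, and no earlier theorem on neural nets is used for
Theorem~\ref{thm:main}. We need neither the restriction on the number of inner
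steps nor the non-degeneracy assumption of \citet{wsl}.
\end{itemize}

\head{Related Works.}
Appendix~\ref{app:related} credits the ideas we borrow and compares the proofs
step by step.

\section{Preliminaries}

\subsection{Few-Shot Learning}
We fix $N$ training tasks. Task $i$ has query inputs $X_i\in\R^{n\times d}$ with
labels $Y_i\in\R^{nk}$, and support inputs $X_i'\in\R^{m\times d}$ with labels
$Y_i'\in\R^{mk}$. For a model $f_\theta:\R^d\to\R^k$, the vector $f_\theta(X)$
lists its outputs on the rows of $X$.

\subsection{Gradient-Based Meta-Learning}
Let $\theta_i'$ be the result of $\tau$ steps of gradient descent on the support
loss $\frac12\|f_\theta(X_i')-Y_i'\|^2$, started at $\theta$, with learning rate
$\lambda$. The meta-output, the labels and the training loss are
\[
F(\theta)=\big(f_{\theta_i'}(X_i)\big)_{i=1}^N,\qquad
\mathcal Y=(Y_i)_{i=1}^N,\qquad
\mathcal L(\theta)=\tfrac12\|F(\theta)-\mathcal Y\|^2 .
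\]
With $J$ the Jacobian of $F$, the outer loop is
$\theta_{t+1}=\theta_t-\eta\,J(\theta_t)^\top(F(\theta_t)-\mathcal Y)$.

\section{Global Convergence of GBML with Deep Neural Nets}

\paragraph{Notation and Setup.}
The model is a fully connected net with $L$ hidden layers of width $l$, in the
standard parameterization, with Gaussian initialization $\theta_0$. Its
activation $\phi\not\equiv0$ has a bounded Lipschitz derivative.
Appendix~\ref{app:setup} gives the details and defines $J$ at points where $F$
is not differentiable. We write
$\hat\Phi_t=\frac1lJ(\theta_t)J(\theta_t)^\top$. Unmarked norms are Euclidean
or operator norms. All constants may depend on the data, on $L$ and $\phi$, and
on the initialization scales.

\subsection{Global Convergence Theorem}

The following lemma takes the place of a Lipschitz bound on $J$. It is proved in
Appendix~\ref{app:main}.

\begin{lemma}[Stability of the Meta Kernel]\label{lem:meta}
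There is $\lambda_0>0$ with the following property. For every $\delta>0$ there
is $R_0>0$, and then for every $r>0$ there are $C$ and $l^*$, such that for
$l\ge l^*$, with probability at least $1-\delta$,
\[
\|F(\theta_0)-\mathcal Y\|\le R_0
\qquad\text{and}\qquad
\big\|\tfrac1lJ(\theta)J(\bar\theta)^\top-\hat\Phi_0\big\|_F\le C\,l^{-1/2}
\]
for all $0<\lambda\le\lambda_0/l$, all $\tau\ge0$, and all $\theta,\bar\theta$
within distance $r\,l^{-1/2}$ of $\theta_0$.
\end{lemma}

\begin{theorem}[Global Convergence; \citealp{wsl}]\label{thm:main}
For each width choose $0<\lambda\le\lambda_0/l$ and any $\tau\ge0$. Let
$\Phi=\lim_{l\to\infty}\hat\Phi_0$ be the deterministic limit in probability,
and suppose that it has full rank, with extreme eigenvalues $\smin$ and $\smax$.
For every $\delta_0>0$ and $0<\eta_0\le 2/(\smax+\smin)$ there are $R_0>0$,
$K>1$ and $\Lambda$ such that, for $l\ge\Lambda$ and $\eta=\eta_0/l$, with
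probability at least $1-\delta_0$ and for all $t\ge 0$,
\begin{align}
\mathcal L(\theta_t)&\le\Big(1-\frac{\eta_0\smin}{3}\Big)^{2t}\frac{R_0^2}{2},
\label{eq:loss}\\
\sum_{j=1}^{t}\|\theta_j-\theta_{j-1}\|&\le\frac{3KR_0}{\smin}\,l^{-1/2},
\label{eq:path}\\
\|\hat\Phi_t-\hat\Phi_0\|_F&\le\frac{6K^3R_0}{\smin}\,l^{-1/2}.
\label{eq:drift}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
A gradient step multiplies the residual by $I-\eta\bar JJ(\theta_t)^\top$, where
$\bar J$ is an average of Jacobians along the step. By Lemma~\ref{lem:meta} this
matrix is close to $I-\eta_0\Phi$, so it is a contraction. The steps then shrink
geometrically, and the iterates stay where Lemma~\ref{lem:meta} applies. The
complete proof is in Appendix~\ref{app:proof}.
\end{proof}

\subsection{The Meta Neural Kernel}

The same argument shows that the limit $\Phi$ exists and identifies it. Here, as
in \citet{wsl}, we use the known convergence of
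$\frac1l\nabla_\theta f_{\theta_0}(\cdot)\nabla_\theta f_{\theta_0}(\ast)^\top$
to the deterministic neural tangent kernel $\Theta(\cdot,\ast)$. It is stated in
Appendix~\ref{app:cor}.

\begin{corollary}[Expression for the Kernel]\label{cor:kernel}
Let $0<\mu=\lambda l\le\lambda_0$, let $\Theta_i=\Theta(X_i',X_i')$ have
pseudoinverse $\Theta_i^+$, and put
$H_i=\Theta(X_i,X_i')\,\Theta_i^{+}\big(I-(I-\mu\Theta_i)^\tau\big)$. The
difference between the $(i,j)$ block of $\hat\Phi_0$ and
\begin{equation}\label{eq:mnk}
\Theta(X_i,X_j)-H_i\Theta(X_i',X_j)-\Theta(X_i,X_j')H_j^\top
+H_i\Theta(X_i',X_j')H_j^\top
\end{equation}
tends to zero in probability as $l\to\infty$.
\end{corollary}

\noindent\textbf{Remarks.}
Thus $\Phi$ exists if $\mu$ and $\tau$ are fixed, if $\mu\tau\to\infty$, or if
$\mu\to0$ and $\mu\tau\to\bar\tau<\infty$. In the last case
$(I-\mu\Theta_i)^\tau\to e^{-\bar\tau\Theta_i}$, and $\Phi$ is the Meta Neural
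Kernel of \citet{wsl} with adaptation time $\bar\tau$.

\section{Conclusion}

Near the initialization of a wide net, the meta-output is a fixed affine
function of the ordinary outputs, up to an error with Lipschitz constant
$O(l^{-1/2})$. This holds however long the inner loop runs, and it reduces the
global convergence of GBML to the induction used in supervised learning. As in
the original theorem, the required width is not explicit. We have not revisited
the results of \citet{wsl} on test tasks, including their generalization bound.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu et~al.(2019)]{allenzhu2019}
Z.~Allen-Zhu, Y.~Li, and Z.~Song.
A convergence theory for deep learning via over-parameterization.
\emph{ICML}, 2019.

\bibitem[Clarke(1983)]{clarke1983}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Davidson and Szarek(2001)]{ds2001}
K.~R. Davidson and S.~J. Szarek.
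Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[El~Khoury et~al.(2026)]{elkhoury2026}
F.~El~Khoury, E.~Pauwels, S.~Vaiter, and M.~Arbel.
On generalization in bilevel least squares with overparameterized neural
networks. arXiv:2611.10803, 2026.

\bibitem[Finn et~al.(2017)]{finn2017}
C.~Finn, P.~Abbeel, and S.~Levine.
Model-agnostic meta-learning for fast adaptation of deep networks.
\emph{ICML}, 2017.

\bibitem[Huang and Yau(2020)]{huang2020}
J.~Huang and H.-T. Yau.
Dynamics of deep neural networks and neural tangent hierarchy.
\emph{ICML}, 2020.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
\emph{NeurIPS}, 2018.

\bibitem[Jacot et~al.(2020)]{jacot2020}
A.~Jacot, F.~Gabriel, and C.~Hongler.
The asymptotic spectrum of the Hessian of DNN throughout training.
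\emph{ICLR}, 2020.

\bibitem[Ji et~al.(2020)]{ji2020}
K.~Ji, J.~Yang, and Y.~Liang.
Theoretical convergence of multi-step model-agnostic meta-learning.
arXiv:2002.07836, 2020.

\bibitem[K{\aa}gstr\"om(1977)]{kagstrom1977}
B.~K{\aa}gstr\"om.
Bounds and perturbation bounds for the matrix exponential.
\emph{BIT}, 17:39--57, 1977.

\bibitem[Lee et~al.(2018)]{lee2018}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and
J.~Sohl-Dickstein.
Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[Lee et~al.(2019)]{lee2019}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and
J.~Pennington.
Wide neural networks of any depth evolve as linear models under gradient
descent. \emph{NeurIPS}, 2019.

\bibitem[Liu et~al.(2020)]{liu2020}
C.~Liu, L.~Zhu, and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is
constant. \emph{NeurIPS}, 2020.

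\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: Gradient descent takes the shortest path?
\emph{ICML}, 2019.

\bibitem[Wang et~al.(2020a)]{wsl}
H.~Wang, R.~Sun, and B.~Li.
Global convergence and generalization bound of gradient-based meta-learning with
deep neural nets. arXiv:2006.14606, 2020.

\bibitem[Wang et~al.(2020b)]{wcyw}
L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang.
On the global optimality of model-agnostic meta-learning. \emph{ICML}, 2020.

\bibitem[Wang et~al.(2021)]{wzl}
H.~Wang, H.~Zhao, and B.~Li.
Bridging multi-task learning and meta-learning: Towards efficient training and
effective adaptation. \emph{ICML}, 2021.

\bibitem[Wang et~al.(2022)]{wwsl}
H.~Wang, Y.~Wang, R.~Sun, and B.~Li.
Global convergence of MAML and theory-inspired neural architecture search for
few-shot learning. \emph{CVPR}, 2022.

\bibitem[Yang(2020)]{yang2020}
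G.~Yang.
Tensor programs II: Neural tangent kernel for any architecture.
arXiv:2006.14548, 2020.

\bibitem[Zhou et~al.(2021)]{zhou2021}
Y.~Zhou, Z.~Wang, J.~Xian, C.~Chen, and J.~Xu.
Meta-learning with neural tangent kernels. \emph{ICLR}, 2021.

\end{thebibliography}

\appendix

\section{Neural Network Setup}\label{app:setup}

The layer widths are $l_0=d$, $l_1=\dots=l_L=l$ and $l_{L+1}=k$. On input
$z^0=x$ the net computes
\[
h^i=W^iz^{i-1}+b^i,\qquad z^i=\phi(h^i),\qquad f_\theta(x)=h^{L+1}.
\]
All weights and biases are trained. Initially their entries are independent,
with law $\mathcal N(0,\sigma_w^2/l_{i-1})$ in $W^i$ and
$\mathcal N(0,\sigma_b^2)$ in $b^i$, where $\sigma_w,\sigma_b>0$. This is the
standard parameterization of \citet{lee2019}, on which \citet{wsl} build. The
excluded activation $\phi\equiv0$ would give $\Phi=0$.

\paragraph{Jacobians.}
If $\phi$ is $C^2$, then $F$ is $C^1$ and this paragraph can be skipped. In
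general $F$ is only locally Lipschitz. By a Jacobian $Dg(u)$ of a locally
Lipschitz map $g$ we mean any convex combination of limits of ordinary Jacobians
at points tending to $u$. This includes the ordinary Jacobian where it exists.
Bounds on Jacobians are meant for every such choice. The mean value theorem
remains valid: $g(v)-g(u)=\bar J(v-u)$ for a convex combination $\bar J$ of
Jacobians at points of the segment $[u,v]$
\citep[Proposition~2.6.5]{clarke1983}. Directly from the definition, if $g_1$ is
$C^1$ and $g-g_1$ is $c$-Lipschitz near $u$, then $\|Dg(u)-Dg_1(u)\|\le c$.

\section{Related Works}\label{app:related}

\subsection{Related Works on Supervised Learning}

The tangent kernel is due to \citet{jacot2018}. Lemma~\ref{lem:descent} below is
the induction of \citet{lee2019}, which \citet{wsl} also use for the outer loop.
We only state it under the hypothesis that it really needs. Writing a gradient
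step exactly through an averaged Jacobian appears in \citet{oymak2019}.

Lemma~\ref{lem:net} rests on the observation of \citet{liu2020} that the kernel
is stable because back-propagated vectors have small entries. Conditioning on
the hidden layers to exploit a Gaussian output layer is a standard device
\citep{allenzhu2019}, and products like our chains are estimated by
\citet{huang2020}. We use the $\ell^4$ norm on both sides of such a product,
which avoids logarithms and needs only Markov's inequality. The covariance
recursion in Lemma~\ref{lem:support} is the usual one \citep{lee2018}.

\subsection{Related Works on Meta-Learning Theory}

The closest work is \citet{wsl}. The table compares its proof with ours.

\begin{center}\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.46\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & \citet{wsl} & This paper\\
\midrule
Wide nets & Cites Jacobian bounds \citep{lee2019}, Hessian asymptotics
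\citep{jacot2020} and positivity of the kernel \citep{jacot2018}
& Lemmas~\ref{lem:net} and~\ref{lem:support}, proved here\\[3pt]
Inner loop & Replaces it by linearized gradient flow, citing \citet{lee2019}
& Lemma~\ref{lem:descent} and the exact identity \eqref{eq:unroll}\\[3pt]
Second-order terms & Two lemmas on derivatives of the kernel, its inverse and
its exponential, after which the terms are dropped
& Kept, and bounded by the two sums \eqref{eq:sums}\\[3pt]
Lipschitz bound on $J$ & Singular value decomposition and perturbation of matrix
exponentials \citep{kagstrom1977} & Not needed\\[3pt]
Initial loss & A separate lemma & Read off from \eqref{eq:unroll}\\[3pt]
Outer loop & Induction on the trajectory & Lemma~\ref{lem:descent} again\\
\bottomrule
\end{tabular}
\end{center}

\citet{wwsl} state the theorem with no restriction on $\tau$. They keep the plan
of proving that $J$ is Lipschitz through matrix exponentials. \citet{wzl} carry
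the original argument over to other algorithms. Identity \eqref{eq:unroll} is an
exact, finite-width counterpart of the closed form for adaptation used by
\citet{wsl} and \citet{zhou2021}. Other works prove different statements.
\citet{wcyw} treat two-layer nets. \citet{ji2020} obtain stationary points of
multi-step MAML by multiplying bounds over the inner steps, as we do in Step~II
below; in our setting the decay of the support residual keeps that product
bounded. \citet{elkhoury2026} bound stationarity in bilevel least squares with
wide two-layer nets.

\section{Proof of Global Convergence}\label{app:proof}

Put $\eps=l^{-1/2}$ and write $\theta=\theta_0+\eps u$. From now on every
quantity is a function of $u$, and $D$ is the derivative in $u$. In this
variable the two loops are gradient descent with learning rates $\mu=\lambda l$
and $\eta_0=\eta l$. Let $f(u)$ list the outputs of the net on all query and
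support inputs, and define
\[
\hat\Theta(u,v)=Df(u)\,Df(v)^\top,\qquad B_r=\{u:\|u\|\le r\}.
\]
The constants in $O(\cdot)$, in ``bounded'' and in ``large $l$'' may depend on
$\delta$ and on the radius of the ball under discussion. In
Appendices~\ref{app:helpers} and~\ref{app:main} they never depend on $l$, $\mu$,
$\tau$ or a step index.

\subsection{Helper Lemmas}\label{app:helpers}

\begin{lemma}[Descent]\label{lem:descent}
Let $\Psi$ be symmetric with spectrum in $[\alpha,\alpha']$, where $\alpha>0$.
Let $0<s\le2/(\alpha+\alpha')$, $\rho=1-s\alpha/3$ and $\kappa=\sqrt{2\alpha'}$.
Suppose that $g$ is locally Lipschitz, that $\|g(u_0)\|\le R$, and that
\begin{equation}\label{eq:hyp}
\|Dg(u)Dg(v)^\top-\Psi\|\le2\alpha/3
\end{equation}
for all $u,v$ within distance $3\kappa R/\alpha$ of $u_0$. Then the iterates
$u_{t+1}=u_t-s\,Dg(u_t)^\top g(u_t)$ satisfy
\[
\|g(u_t)\|\le\rho^tR,\qquad\sum_{t\ge0}\|u_{t+1}-u_t\|\le3\kappa R/\alpha .
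\]
\end{lemma}

\begin{proof}
In the ball, \eqref{eq:hyp} gives $\|Dg\|\le\kappa$. Also
$\|I-s\Psi\|\le1-s\alpha$, so every average $S$ of matrices $Dg(u)Dg(v)^\top$
from the ball satisfies
\begin{equation}\label{eq:contract}
\|I-sS\|\le\rho .
\end{equation}
Suppose that $u_j$ lies in the ball and $\|g(u_j)\|\le\rho^jR$ for all $j\le t$.
The path up to $u_{t+1}$ has length at most
$s\kappa R\sum_j\rho^j\le3\kappa R/\alpha$, so $u_{t+1}$ lies in the ball. By
the mean value theorem, $g(u_{t+1})=(I-sS)g(u_t)$ for an average $S$ as above.
This completes the induction.
\end{proof}

\begin{lemma}[The Tangent Kernel Varies Slowly]\label{lem:net}
There is a constant $\Gamma>0$ such that $\|\hat\Theta(0,0)\|\le\Gamma$ with
probability tending to one. For every $\delta>0$ and large $l$, with probability
at least $1-\delta$, the following holds for every $r$: the maps $f$ and $Df$
are bounded and $O(1)$-Lipschitz on $B_r$, and $\hat\Theta$ is
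$O(\eps)$-Lipschitz on $B_r\times B_r$.
\end{lemma}

\begin{proof}
\emph{Layers.} A standard Gaussian matrix with at most $l$ rows and columns has
norm above $3\sqrt l$ with probability at most $e^{-l/2}$
\citep[Theorem~II.13]{ds2001}. By this and the law of large numbers, with
probability tending to one we have, at $u=0$, $\|W^i\|\le3\sigma_w$ for $i\ge2$
and $\|h^1\|,\|b^i\|=O(\sqrt l)$. Each $W^i$ and $b^i$ is $\eps$-Lipschitz in
$u$. Induction over the layers gives, on $B_r$,
\[
\|z^i\|=O(\sqrt l),\qquad
\Lip h^{i+1}\le\sup\|W^{i+1}\|\,\Lip z^i+\eps\,(\sup\|z^i\|+1)=O(1),
\]
starting from $\Lip h^1=O(\eps)$. Hence $\bar z^i=\eps\,(z^i,1)$ is bounded and
$O(\eps)$-Lipschitz, and $\Delta^i=\operatorname{diag}\phi'(h^i)$ is bounded in
operator norm and $O(1)$-Lipschitz in Frobenius norm.

Consider one coordinate of $f$, and let $w^\top$ be the corresponding row of
$W^{L+1}$. Its gradient in the block of $u$ belonging to $(W^i,b^i)$ is
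$\beta^i(\bar z^{i-1})^\top$, where $\beta^{L+1}$ is a fixed unit vector and
\[
\beta^i=\Delta^i(W^{i+1})^\top\Delta^{i+1}\cdots(W^L)^\top\Delta^Lw
\qquad(i\le L).
\]
So $Df$ is bounded and $O(1)$-Lipschitz, and its bound at $0$ gives $\Gamma$.
Given the hidden layers, each coordinate of $f(0)$ is a centered Gaussian of
bounded variance. So $f$ is bounded with probability at least $1-\delta/3$.

\emph{Chains.} Call a vector $y=M_1\cdots M_cw$ with $0\le c\le4L$ a
\emph{chain} if $w^\top$ is a row of $W^{L+1}$ and each $M_j$ is either some
$\Delta^i$ at a training input, or $W^i$ or $(W^i)^\top$ with $2\le i\le L$.
Each factor, including $w$, may be evaluated at its own point of $B_r$. We claim
that
\begin{equation}\label{eq:chain}
\|y\|_4=O(\sqrt\eps)\quad\text{for every chain.}
\end{equation}
If all the points are $0$, then $M=M_1\cdots M_c$ is independent of
$w\sim\mathcal N(0,\sigma_w^2I/l)$, so
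\[
\E\big[\|Mw\|_4^4\bigm| M\big]\le3\sigma_w^4\|M\|^4\eps^2 .
\]
There are $O(1)$ such chains, and Markov's inequality gives \eqref{eq:chain} for
all of them with probability at least $1-\delta/3$. For a general chain, move
the factors from $0$ to their points one at a time, from left to right. Moving a
weight factor changes $y$ by $O(\eps)$ in Euclidean norm. Moving a factor
$\Delta$ changes it by
$O(\|\Delta-\Delta(0)\|_F\|\tilde y\|_\infty)=O(\sqrt\eps)$, because the chain
$\tilde y$ to its right is still evaluated at $0$. Since
$\|\cdot\|_\infty\le\|\cdot\|_4\le\|\cdot\|_2$, the claim follows.

\emph{The kernel.} With tildes marking a second coordinate of $f$, an entry of
$\hat\Theta(u,v)$ is
\begin{equation}\label{eq:entry}
\sum_{i=1}^{L+1}\big\langle\bar z^{i-1}(u),\tilde{\bar z}^{i-1}(v)\big\rangle\,
\big\langle\beta^i(u),\tilde\beta^i(v)\big\rangle .
\end{equation}
Both inner products are bounded, and the first is $O(\eps)$-Lipschitz. The
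second is constant for $i=L+1$, and otherwise has the form
$w^\top M_1\cdots M_c\tilde w$ with $c\le4L$. Replace $u$ by $u'$ in one factor
at a time. A weight factor contributes $O(\eps\|u-u'\|)$. A factor $\Delta$
stands between two chains $y$ and $\tilde y$, so by H\"older's inequality and
\eqref{eq:chain} it contributes
\[
|y^\top(\Delta(u)-\Delta(u'))\tilde y|
\le\|y\|_4\,\|\Delta(u)-\Delta(u')\|_F\,\|\tilde y\|_4=O(\eps\|u-u'\|).
\]
The argument for $v$ is the same.
\end{proof}

The next lemma says that the support kernel is positive in every direction in
which the outputs can move. It spares us any assumption on the support inputs.

\begin{lemma}[Positivity on the Support Set]\label{lem:support}
For each support set $X'$ there are $\gamma>0$ and a matrix $P$ with orthonormal
rows, both deterministic and independent of $l$, with two properties. First,
$f_\theta(X')$ lies in the row space of $P$ for every $\theta$. Second, the map
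$p(u)=P(f_\theta(X')-Y')$ satisfies $Dp(0)Dp(0)^\top\succeq\gamma I$ with
probability tending to one.
\end{lemma}

\begin{proof}
Define $m\times m$ matrices by $G^0=X'X'^\top/d$ and
\[
G^i=\E\,\phi(\xi)\phi(\xi)^\top,\qquad
\xi\sim\mathcal N(0,\sigma_w^2G^{i-1}+\sigma_b^2\one\one^\top).
\]
Let $V^i$ be the range of $G^i$. The support of $\xi$ is $V^{i-1}+\R\one$ and
$\phi$ is continuous, so $V^i=\operatorname{span}\phi(V^{i-1}+\R\one)$. This
space contains $\one$, since $\phi\not\equiv0$. By induction, for any $\theta$,
the values on $X'$ of any neuron of layer $i$ form a vector in $V^i$. Hence
$f_\theta(X')\in V^L\otimes\R^k$. Let the rows of $P$ be an orthonormal basis of
this space.

Let $\hat G^i$ be the Gram matrix of the initial vectors $z^i/\sqrt{l_i}$ over
$X'$, so that $\hat G^0=G^0$. Given the earlier layers, $\hat G^i$ is the mean
of $l$ independent copies of $\phi(\xi)\phi(\xi)^\top$, with $\hat G^{i-1}$ in
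place of $G^{i-1}$. As $\phi$ is Lipschitz, their expectation is continuous in
$\hat G^{i-1}$ and their variance is locally bounded. Chebyshev's inequality and
induction give $\hat G^L\to G^L$ in probability. The weights $W^{L+1}$ alone
give $Dp(0)Dp(0)^\top\succeq P(\hat G^L\otimes I_k)P^\top$. So we can take
$\gamma$ to be half the least positive eigenvalue of $G^L$.
\end{proof}

\noindent\textbf{Remarks.}
The formulas of \citet{wsl} presuppose that the limiting support kernels are
invertible. Under that hypothesis one can take $P=I$ and skip
Lemma~\ref{lem:support}, and then $\sigma_b=0$ is allowed as well.

\subsection{Proof of Lemma~\ref{lem:meta}}\label{app:main}

Set $\lambda_0=1/\Gamma$, so that $\mu\le1/\Gamma$. We work on the event of
Lemma~\ref{lem:net} with $\delta/2$, on which also
$\|\hat\Theta(0,0)\|\le\Gamma$ and Lemma~\ref{lem:support} holds for all tasks.
For large $l$ it has probability at least $1-\delta$.

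Fix a task $(X,Y,X',Y')$, take $p$ from Lemma~\ref{lem:support}, and let
$q(u)=f_\theta(X)-Y$. The support loss differs from $\frac12\|p\|^2$ by a
constant, so the inner loop started at $u\in B_r$ is
\[
v_0=u,\qquad v_{j+1}=T(v_j),\qquad T(v)=v-\mu\,Dp(v)^\top p(v).
\]

\paragraph{Step I. The support residual decays.}
The matrix $\Psi=Dp(0)Dp(0)^\top$ has spectrum in $[\gamma,\Gamma]$. Let
$R=O(1)$ bound $\|p\|$ on $B_r$, and put $r'=r+3\sqrt{2\Gamma}R/\gamma$. By
Lemma~\ref{lem:net}, $p$ satisfies \eqref{eq:hyp} with $\alpha=\gamma$ on
$B_{r'}$ for large $l$. Lemma~\ref{lem:descent} gives $v_j\in B_{r'}$ and
$\|p(v_j)\|\le\rho^jR$, where $\rho=1-\mu\gamma/3$. All uniformity in $\mu$ and
$\tau$ will come from the two sums
\begin{equation}\label{eq:sums}
\mu\sum_{j\ge0}\rho^j=\frac3\gamma,\qquad
\mu^2\sum_{j\ge1}j\rho^{j-1}=\frac9{\gamma^2}.
\end{equation}

\paragraph{Step II. Each $v_j$ is an $O(1)$-Lipschitz function of $u$.}
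As $v'\to v\in B_{r'}$,
\[
T(v')-T(v)=\big(I-\mu Dp(v)^\top Dp(v)\big)(v'-v)
-\mu\big(Dp(v')-Dp(v)\big)^\top p(v)+o(\|v'-v\|).
\]
The first matrix has norm at most $1$, because
$\mu\|Dp(v)\|^2\le2\mu\Gamma\le2$. Since $Dp$ is $O(1)$-Lipschitz on $B_{r'+1}$,
the pointwise Lipschitz constant
$\limsup_{v'\to v}\|T(v')-T(v)\|/\|v'-v\|$ at $v=v_j$ is at most
$1+O(\mu\rho^j)$. Such constants are submultiplicative under composition, and
their product is $O(1)$ by \eqref{eq:sums}. Integrating along segments in $B_r$
proves the claim.

\paragraph{Step III. Unroll the loop.}
Define
\[
\begin{pmatrix}S_j\\ Q_j\end{pmatrix}
=\int_0^1\begin{pmatrix}Dp\\ Dq\end{pmatrix}
\big((1-\nu)v_j+\nu v_{j+1}\big)\,d\nu\;\,Dp(v_j)^\top .
\]
By the fundamental theorem of calculus, $p(v_{j+1})=(I-\mu S_j)p(v_j)$ and
$q(v_{j+1})=q(v_j)-\mu Q_jp(v_j)$. Therefore the query residual after adaptation
is exactly
\begin{equation}\label{eq:unroll}
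q(v_\tau)=q(u)-A(u)\,p(u),\qquad
A=\mu\sum_{j=0}^{\tau-1}Q_j(I-\mu S_{j-1})\cdots(I-\mu S_0).
\end{equation}
Up to the fixed factors $P$ and $P^\top$, the matrices $S_j$ and $Q_j$ are
averages of blocks of $\hat\Theta$. By Lemma~\ref{lem:net} and Step~II they are
bounded and $O(\eps)$-Lipschitz in $u$. Moreover $\|I-\mu S_j\|\le\rho$ by
\eqref{eq:contract}. So the $j$th product in \eqref{eq:unroll} has norm
$O(\rho^j)$. Changing one factor at a time shows that its Lipschitz constant is
$O(\eps)(\rho^j+\mu j\rho^{j-1})$. Now \eqref{eq:sums} gives
\begin{equation}\label{eq:A}
\|A\|=O(1),\qquad\Lip A=O(\eps)\qquad\text{on }B_r .
\end{equation}

\paragraph{Step IV. Conclusion.}
Let $g(u)=F(\theta_0+\eps u)-\mathcal Y$, which lists $q(v_\tau)$ over the
tasks. Equations \eqref{eq:unroll} and \eqref{eq:A} with $r=1$ bound $\|g(0)\|$
by a constant $R_0$. For general $r$, write
\[
q(v_\tau)=\big[q(u)-A(0)p(u)\big]+\big(A(0)-A(u)\big)p(u).
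\]
The bracket is an affine function of $f(u)$, and the last term is
$O(\eps)$-Lipschitz on $B_r$. So there is a bounded matrix $E$, independent of
$u$, such that $g-Ef$ is $O(\eps)$-Lipschitz on $B_r$. In the interior of $B_r$
we get $Dg=E\,Df+O(\eps)$, and then by Lemma~\ref{lem:net}
\begin{equation}\label{eq:final}
Dg(u)Dg(v)^\top=E\,\hat\Theta(u,v)E^\top+O(\eps)
=E\,\hat\Theta(0,0)E^\top+O(\eps).
\end{equation}
Here $Dg=\eps J$, the matrices have fixed size, and $r$ is arbitrary.
Subtracting the case $u=v=0$ proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $R_0$ from Lemma~\ref{lem:meta} with $\delta=\delta_0/2$. Put
$\kappa=\sqrt{2\smax}$ and $r=3\kappa R_0/\smin$, and take the corresponding
$C$. For large $l$ we have $C\eps\le\smin/3$, and
$\|\hat\Phi_0-\Phi\|\le\smin/3$ with probability at least $1-\delta_0/2$. So,
with probability at least $1-\delta_0$, the map
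$g(u)=F(\theta_0+\eps u)-\mathcal Y$ satisfies $\|g(0)\|\le R_0$ and
\eqref{eq:hyp} on $B_r$, with $\Psi=\Phi$ and $\alpha=\smin$.

Lemma~\ref{lem:descent} with $s=\eta_0$ gives \eqref{eq:loss}, and gives
\eqref{eq:path} for any $K\ge\kappa$. The iterates stay in $B_r$, so
$\|\hat\Phi_t-\hat\Phi_0\|_F\le C\eps$ by Lemma~\ref{lem:meta}. Choosing
$K>\max\{1,\kappa\}$ with $6K^3R_0/\smin\ge C$ gives \eqref{eq:drift}.\qed

\section{Proof of Corollary~\ref{cor:kernel}}\label{app:cor}

We use the following result of \citet{yang2020}, which extends
\citet{jacot2018} to widths that grow together. For a Gaussian fully connected
net with polynomially bounded $\phi$ and $\phi'$, both inner products in
\eqref{eq:entry} converge at initialization, in probability, to deterministic
limits. Hence $\hat\Theta(0,0)$ has a deterministic limit $\Theta$, and
$\zeta=\eps+\|\hat\Theta(0,0)-\Theta\|\to0$ in probability.

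Work on the event of Appendix~\ref{app:main} with $u=0$. For task $i$ put
$S=P\Theta_iP^\top$ and $Q=\Theta(X_i,X_i')P^\top$. The spectrum of $S$ lies in
$[\gamma,\Gamma]$, so $\|I-\mu S\|\le\rho$. By Lemma~\ref{lem:net},
$S_j=S+O(\zeta)$ and $Q_j=Q+O(\zeta)$. Changing one factor at a time, as in
Step~III, gives
\[
A(0)P=\mu\sum_{j<\tau}Q(I-\mu S)^jP+O(\zeta)
=QS^{-1}\big(I-(I-\mu S)^\tau\big)P+O(\zeta)=H_i+O(\zeta).
\]
The last equality holds because, by Lemma~\ref{lem:support}, the row space of
$P$ is the range of $\Theta_i$. The $i$th block of $Ef$ is
$f_\theta(X_i)-A(0)Pf_\theta(X_i')$. So \eqref{eq:final} at $u=v=0$ gives
\eqref{eq:mnk} up to $O(\zeta)$. Since $\delta$ is arbitrary, the corollary
follows.\qed

\end{document}
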